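\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Real}{\mathfrak{M}(\mathbb{V})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{On the Representational Power of Auxiliary Value Functions\\ and its Equivalence with One-Bit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge about transition dynamics can be lost when a class of models is replaced by its class of value functions. We characterize when auxiliary value functions can repair this loss in policy evaluation. Any algorithm that is tailored to a class of $N$ models, and reads one adaptively chosen bit about the outcome of each transition, can be converted into a representation by value functions. One generic estimator then matches its sample complexity up to a logarithmic factor, assuming only that the value functions are realizable. Conversely, when the models have bounded likelihood ratios, any estimator that relies only on the realizability of a few value functions can be replaced by a one-bit algorithm at similar cost. Two consequences follow. Some simple dynamics are exponentially harder to evaluate with any polynomial number of value functions than with a model. But when the data cover the candidate models, $O(\log N)$ auxiliary value functions always suffice at a fixed horizon, without Bellman completeness. Their rewards must vary with the hypothesis: if the auxiliary rewards are fixed in advance, nearly $N$ of them are needed.
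\end{abstract}

\section{Introduction}

A modeler who knows something about a system would like policy evaluation to benefit from that knowledge. With a model-based method, the knowledge goes into the class of models and a standard estimator does the rest. With a value-based method, it has to go into a class of value functions. \citet{cheikhi} show that it may not survive this translation. Decoupled dynamics, for example, have the same value functions as a much larger family of coupled dynamics, and least-squares temporal difference learning (LSTD) pays for the larger family. They note that one can often recover by tailoring the algorithm to the structure, which gives up on having a single estimator that works with any representation.

This paper asks whether the loss is inherent to value functions, or only to using a single one.

\paragraph{Representations with several value functions.}
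Agents often learn auxiliary value functions alongside the one of interest \citep{horde}, and sometimes learn the auxiliary rewards as well \citep{veeriah}. The next definition allows both. Throughout, $\MM=\{M_1,\dots,M_N\}$ is a class of Markov reward processes, and the data are transitions $(s,r,s')$.

\begin{definition}[Representation]\label{def:rep}
A \emph{task} is a reward function $c(s,r,s')$ together with a discount factor $\lambda\in[0,1)$. A \emph{representation of width $k$} assigns $k$ tasks to each $M_i$. \emph{Hypothesis $i$} lists the value function $V_i$ of $M_i$, these tasks, and their value functions under $M_i$. The set of hypotheses is denoted $\VV$. A model, in $\MM$ or not, \emph{realizes} a hypothesis if all $k+1$ listed value functions are correct for it. The set of models that realize some hypothesis is denoted $\Real$. The tasks are \emph{fixed} if they do not depend on $i$.
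\end{definition}

An estimator receives $\VV$ and the raw data, and we ask it to be accurate on all of $\Real$. A generic estimator has no alternative. Adding a realizing model to $\MM$, with the tasks of the hypothesis it realizes, leaves $\VV$ unchanged, so the estimator cannot know that this model was excluded. For $k=0$, the gap between $\MM$ and $\Real$ is the loss of information of \citet{cheikhi}. Some gap will almost always remain. The question is whether a few tasks can make it statistically harmless.

\paragraph{What value functions can represent.}
The answer involves a different explanation of the inefficiency of value-based methods. \citet{recht} suggests that they suffer because they reduce an observed state vector to a scalar. One real number can encode an entire state, so a formal version of this idea has to limit precision.

\begin{definition}[One-bit learner]\label{def:bit}
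A one-bit learner knows $\MM$ and works in $R$ rounds of $m$ fresh transitions each, using $n=Rm$ transitions in total. At the start of a round it chooses a target $q(s,r,s')\in[0,1]$, based on its past observations and a random seed with finitely many values. For each transition of the round it observes only $s$ and a Bernoulli variable with mean $q(s,r,s')$. At the end it outputs a value function.
\end{definition}

The bit is an unbiased observation of the target. These learners therefore capture tailored procedures, such as fitted value iteration, that repeatedly regress a bounded target on the current state. Our main result is that the two definitions have the same power.
\begin{quote}
\emph{The structures that a few value functions can represent are the structures that can be learned from one bit per transition.}
\end{quote}
Theorem~\ref{thm:compile} converts any one-bit learner, for any model class, into a representation of width $O(R\log N)$. On this representation, one fixed estimator needs $O(n\log(NR))$ transitions. Width one suffices when no single state is sampled too often. Tailoring of this kind can thus always be moved out of the algorithm and into the representation.

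Theorem~\ref{thm:converse} is the converse. If the models have bounded likelihood ratios, a representation of width $k$ that can be used with $n$ transitions yields a one-bit learner using about $k^2n\log N$ transitions. A polynomial bound holds under a weaker condition, and some condition is necessary.

Table~\ref{tab} collects the consequences. The second and third rows concern data that cover the states visited by the candidate models. Under coverage, realizability of a single value function is known to be insufficient \citep{foster}. We find that logarithmically many value functions are sufficient, but only if the tasks vary with the hypothesis.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|c|}
\hline
Model class & Auxiliary tasks & Model-based & Value-based & Result\\ \hline
Any, with a one-bit learner & $O(R\log N)$, varying & $\le n$ & $O(n\log(NR))$ & \ref{thm:compile}\\ \hline
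Any covered class & $O(\log N)$, varying & $O(\log N)$ & $O(\log^2N)$ & \ref{thm:cover}\\ \hline
Some covered class & any $k$ fixed tasks & $O(\log N)$ & $\Omega\big((N/(k\log N))^{1/4}\big)$ & \ref{thm:fixed}\\ \hline
A decoupled class on $d$ bits & any $k$ tasks & $O(\log d)$ & $\Omega\big(d/(k\log d)^2\big)$ & \ref{cor:examples}\\ \hline
Parity dynamics on $d$ bits & any $k$ tasks & $O(d)$ & $\Omega\big(2^d/(kd)^2\big)$ & \ref{cor:examples}\\ \hline
\end{tabular}
\caption{Number of transitions needed, for $k\ge1$ and constant accuracy, discount factor and coverage.}
\label{tab}
\end{table}

\section{Related work}

\citet{tu} and \citet{cheikhi} exhibit gaps between LSTD and model-based estimators in particular linear systems. \citet{sun} prove an exponential gap in a problem that requires exploration, for algorithms that see states only through a class of value functions. They point out that enlarging the class can circumvent their bound. Our lower bounds concern policy evaluation, let the estimator see all the data, and allow arbitrary real-valued auxiliary tasks. What they restrict is the assumption on which the estimator may rely.

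\citet{grimm} study sets of models that agree on given Bellman updates. \citet{letcher} ask how many value functions identify the transition kernel. For general stochastic finite models, their sufficient conditions use as many rewards as there are states. We do not try to identify the kernel, and our widths do not depend on the number of states. The tasks in Section~\ref{sec:cover} are iterates of an estimation procedure, much like the auxiliary tasks proposed by \citet{dabney}.

Under coverage, the classical guarantees assume Bellman completeness, which constrains the backup of every function in the class \citep{munos,antos}. \citet{chen} observe that a model class induces value classes with this property. \citet{foster} show that realizability alone is not enough; see also \citet{jia}. Positive results without completeness strengthen or change the notion of coverage \citep{xie,liu}, or model occupancy ratios \citep{uehara,vdl}. To our knowledge, Theorem~\ref{thm:cover} is the first to show that every covered model class admits a guarantee that asks the true model to satisfy only logarithmically many Bellman equations.

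One-bit learners are closely related to statistical query algorithms \citep{kearns,bendavid}. Our hard examples in Section~\ref{sec:examples} are standard in that literature: parities \citep{kearns}, a hidden biased coordinate \citep{shamir}, and lines in a plane \citep{feldman}. What is new is their connection to realizability. The use of shared randomness to stabilize an adaptive algorithm comes from work on replicability \citep{impagliazzo,bun}. Other borrowed tools are credited where they appear.

\section{Problem formulation}

The set of states $\mathcal S$ and the set of possible rewards are finite, but none of our upper bounds depends on their sizes. We call $y=(r,s')$ the \emph{outcome} of a transition. A model $M$ specifies a law $P_M(\cdot\mid s)$ of the outcome at each state. Its value function solves $V_M(s)=\E_M[r+\gamma V_M(s')\mid s]$, where $0<\gamma<1$. We assume $N\ge2$ and write $P_i=P_{M_i}$ and $P_if(s)=\sum_yP_i(y\mid s)f(s,y)$.

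The data are $n\ge1$ independent transitions with $s\sim\mu$ and $y\sim P_M(\cdot\mid s)$. Representations and one-bit learners may be designed knowing $\mu$. Error is measured in any given seminorm $\|\cdot\|$, such as the error at one state or a root mean squared error. A procedure is \emph{$\epsilon$-accurate} on a set of models if $\|\hat V-V_M\|\le\epsilon$ with probability at least $3/4$ under each $M$ in the set. Indices $i,j$ are \emph{far} if $\|V_i-V_j\|>2\epsilon$.

Let $(c_{il},\lambda_{il})$ be the $l$-th task of hypothesis $i$, and let $W_{il}$ be its value function under $M_i$. The $k+1$ \emph{targets} of the hypothesis are $r+\gamma V_i(s')$ and
\[
Y_{il}(s,y)=c_{il}(s,y)+\lambda_{il}W_{il}(s'),\qquad l=1,\dots,k.
\]
Let $F_i(s)$ be the set of laws of $y$ under which these targets have the same means at $s$ as under $P_i(\cdot\mid s)$. Bellman equations have unique solutions, so
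\begin{equation}\label{eq:fiber}
M\text{ realizes hypothesis }i\iff P_M(\cdot\mid s)\in F_i(s)\ \text{ for all }s.
\end{equation}

For nonnegative measures, let $\Hel^2(a,b)=\sum(\sqrt a-\sqrt b)^2$. Then $\Hel$ is a metric and $\Hel^2(a,b)\le\|a-b\|_1$. For probability measures, $\Hel^2$ is at most $2$, is subadditive over products, and satisfies $\TV^2\le\Hel^2\le\mathrm{KL}\le\chi^2$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal from here on.

\section{From tailored algorithms to value functions}

\subsection{A generic estimator}

Squared temporal difference errors are biased by the conditional variance of the target. The bias cancels when two hypotheses with the same target are compared \citep{antos}. Our estimator makes all such comparisons and combines them in a tournament, as in \citet{birge}.

After a common affine change of the auxiliary rewards, we may assume $Y_{il}\in[0,1]$. Hypotheses $i$ and $j$ \emph{share} task $l$ at $s$ if $Y_{il}(s,\cdot)=Y_{jl}(s,\cdot)$. In that case, with $Y=Y_{il}(s,y)$, $a=W_{il}(s)$ and $b=W_{jl}(s)$, set
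\[
Z_{ijl}(s,y)=\frac{(Y-a)^2-(Y-b)^2}{(a+b)(2-a-b)},
\]
where $0/0=0$. Otherwise set $Z_{ijl}(s,y)=0$. The \emph{generic estimator} outputs $V_{\hat\imath}$, where
\[
\hat\imath\in\arg\min_i\ \max_{j,l}\ \sum_{t=1}^nZ_{ijl}(s_t,y_t).
\]
It uses only $\VV$ and the data. Its performance depends on the \emph{separations}
\[
D_{ijl}=\sum_{s:\ i,j\text{ share }l\text{ at }s}\mu(s)\,\Delta\big(W_{il}(s),W_{jl}(s)\big),
\qquad
\Delta(a,b)=\frac{(a-b)^2}{(a+b)(2-a-b)}.
\]
Note that $(a-b)^2\le\Delta(a,b)\le1$ and $\Hel^2(\mathrm{Ber}(a),\mathrm{Ber}(b))\le2\Delta(a,b)$.

\begin{lemma}\label{lem:generic}
If the true model realizes hypothesis $j$, then with probability at least $1-\delta$,
\[
\max_lD_{\hat\imath jl}\le\frac{16\log(Nk/\delta)}{n}.
\]
\end{lemma}

\begin{proof}
At a state where the task is shared, $Z=Z_{ijl}$ is affine in $Y$. It equals $(b-a)/(a+b)$ at $Y=1$ and $(a-b)/(2-a-b)$ at $Y=0$, so $|Z|\le1$. Since $\E[Y\mid s]=b$, we have $\E[Z\mid s]=\Delta(a,b)$. By convexity,
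\[
\E[Z^2\mid s]\le\frac{b(a-b)^2}{(a+b)^2}+\frac{(1-b)(a-b)^2}{(2-a-b)^2}\le2\Delta(a,b).
\]
The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E e^{-Z/4}\le e^{-D_{ijl}/8}$. Let $\beta=4\log(Nk/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\sum_tZ_{ijl}(s_t,y_t)\ge nD_{ijl}/2-\beta\qquad\text{for all }i,l.
\]
As $Z_{jil}=-Z_{ijl}$, the score of $j$ is then at most $\beta$. So is the score of $\hat\imath$, and hence $nD_{\hat\imath jl}/2-\beta\le\beta$.
\end{proof}

\subsection{Every one-bit learner can be encoded in the value space}

\begin{theorem}\label{thm:compile}
Suppose a one-bit learner with $R$ rounds and $n$ transitions is $\epsilon$-accurate on $\MM$. Then $\MM$ has a representation of width
\[
k=\lceil64R\log N\rceil
\]
with the following property. Under every $M\in\Real$, the generic estimator with more than $512\,n\log(Nk/\delta)$ transitions satisfies $\|\hat V-V_M\|\le2\epsilon$ with probability at least $1-\delta$.

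If $\max_s\mu(s)\le1/(256\,n\log N)$, the same holds with $k=1$.
\end{theorem}

The learner has a vast number of possible targets, and each hypothesis can list only a few. We must arrange that every far pair lists a common target on which it disagrees. To do so, each hypothesis simulates the learner on its own model, and all simulations use the same randomness. The next lemma shows that the learner has to gain information at histories that are plausible under both members of a pair. It is a variant of subadditivity bounds for the Hellinger distance \citep{jayram}.

A \emph{history} $\tau$ after $t$ rounds consists of the seed and the observations so far. Let $\nu_i^t$ be its law under $M_i$, let $q_\tau$ be the next target, and let $a_i^\tau$ be the law under $M_i$ of the next round's observations.

\begin{lemma}\label{lem:overlap}
For any two models,
\[
\TV(\nu_i^R,\nu_j^R)^2\le2\sum_{t=0}^{R-1}\sum_\tau\frac{\nu_i^t(\tau)\nu_j^t(\tau)}{\nu_i^t(\tau)+\nu_j^t(\tau)}\,\Hel^2(a_i^\tau,a_j^\tau).
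\]
\end{lemma}

\begin{proof}
Choose one of the two models uniformly, and let $\pi_t$ be the posterior probability of $i$ after $t$ rounds. This is a martingale, and $\TV(\nu_i^R,\nu_j^R)=\E|2\pi_R-1|$. The left side is therefore at most $4\sum_t\E(\pi_{t+1}-\pi_t)^2$. Given $\tau$, write $\pi=\pi_t$, $a=a_i^\tau$ and $b=a_j^\tau$. Bayes' rule gives
\[
\E[(\pi_{t+1}-\pi_t)^2\mid\tau]=\pi^2(1-\pi)^2\sum\frac{(a-b)^2}{\pi a+(1-\pi)b}\le\pi(1-\pi)\Hel^2(a,b),
\]
because $\pi(1-\pi)(\sqrt a+\sqrt b)^2\le\pi a+(1-\pi)b$ by Cauchy--Schwarz. Finally, the probability of $\tau$ times $\pi(1-\pi)$ is half the fraction in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
By Lemma~\ref{lem:generic}, it suffices to find tasks such that
\begin{equation}\label{eq:goal}
\max_lD_{ijl}\ge\frac1{32n}\qquad\text{for every far pair }i,j.
\end{equation}

\emph{One random task.} Draw $t$ uniformly from $\{0,\dots,R-1\}$. Draw an independent standard exponential variable $E_\tau$ for each history after $t$ rounds, and set
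\[
\tau_i=\arg\min_\tau E_\tau/\nu_i^t(\tau).
\]
Give hypothesis $i$ the task with reward $q_{\tau_i}$ and discount zero. Its value function is $P_iq_{\tau_i}$. This coupling is a known form of correlated sampling \citep{moulton,angel}. For a history that is possible under both $i$ and $j$, integrating over $E_\tau$ gives
\[
\Pr(\tau_i=\tau_j=\tau\mid t)=\Big(\sum_{\tau'}\max\Big\{\frac{\nu_i^t(\tau')}{\nu_i^t(\tau)},\frac{\nu_j^t(\tau')}{\nu_j^t(\tau)}\Big\}\Big)^{-1}\ge\frac{\nu_i^t(\tau)\nu_j^t(\tau)}{\nu_i^t(\tau)+\nu_j^t(\tau)}.
\]

Fix a far pair. The event that the learner's output is within $\epsilon$ of $V_i$ has probability at least $3/4$ under $M_i$ and at most $1/4$ under $M_j$. Thus $\TV(\nu_i^R,\nu_j^R)\ge1/2$. Define
\[
G=\one\{\tau_i=\tau_j\}\,\Hel^2(a_i^{\tau_i},a_j^{\tau_i}),
\qquad
\Delta_s=\one\{\tau_i=\tau_j\}\,\Delta\big(P_iq_{\tau_i}(s),P_jq_{\tau_i}(s)\big).
\]
Lemma~\ref{lem:overlap}, and subadditivity over the $m$ transitions of a round, give
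\begin{equation}\label{eq:G}
\E G\ge\frac1{8R},\qquad G\le2m\sum_s\mu(s)\Delta_s.
\end{equation}

\emph{Width $\lceil64R\log N\rceil$.} Since $G\le2$, we have $G\ge1/(16R)$ with probability at least $1/(32R)$. On that event the separation of the task is at least $1/(32n)$. Draw $k$ tasks independently. A given far pair violates \eqref{eq:goal} with probability at most $e^{-k/(32R)}\le N^{-2}$. There are fewer than $N^2$ pairs, so some draw satisfies \eqref{eq:goal}.

\emph{Width one.} Make an independent draw for each state $s$, and use it to define the reward $c_{i1}(s,\cdot)$. Then $D_{ij1}\ge\sum_s\mu(s)\Delta_s$. The terms of this sum are independent and lie in $[0,\max_s\mu(s)]$. Its mean is at least $1/(16n)$ by \eqref{eq:G}. By the multiplicative Chernoff bound, it falls below $1/(32n)$ with probability at most $\exp(-1/(128\,n\max_s\mu(s)))\le N^{-2}$. We conclude as before.
\end{proof}

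\section{From value functions to one-bit learners}

\subsection{The converse}

We now allow any tasks and any estimator, with full access to the data. We assume one of the following at every state in the support of $\mu$, for some $B\ge1$:
\[
\text{(B1)}\quad P_i(y\mid s)\le B\,P_j(y\mid s)\ \text{ for all }i,j,y;
\qquad\qquad
\text{(B2)}\quad\sum_y\max_iP_i(y\mid s)\le B.
\]
The second condition is weaker. It says that at each state the models have densities bounded by $B$ with respect to a common law.

\begin{theorem}\label{thm:converse}
Suppose that for some representation of width $k$, some estimator with $n$ transitions is $\epsilon$-accurate on $\Real$. Let $K=k+2$ and
\[
n^\star=\begin{cases}B^5K^2\,n\log^2(BKn)&\text{under (B1)},\\ (B+K)^5\,n^6&\text{under (B2)}.\end{cases}
\]
Then some one-bit learner with $O(n^\star\log N)$ transitions is $2\epsilon$-accurate on $\MM$.
\end{theorem}

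Together with Theorem~\ref{thm:compile}, this gives the announced equivalence. Consider model classes satisfying (B2), with $B$ and $\log N$ polynomial in a size parameter. Up to a factor two in accuracy, they have representations of polynomial width and sample complexity if and only if they have one-bit learners of polynomial sample complexity. Under (B1) with constant $B$ and a sufficiently diffuse $\mu$, the sample complexities of width-one representations and of one-bit learners agree up to logarithmic factors.

The heart of the proof is that an informative bit exists as long as the value function is uncertain. For a distribution $\pi$ on $\{1,\dots,N\}$, let $\bar P=\sum_i\pi_iP_i$ and
\[
\iota_s(\pi)=\max_A\ \E_{i\sim\pi}\Big(\sqrt{P_i(A\mid s)}-\sqrt{\bar P(A\mid s)}\Big)^2,
\qquad
\iota(\pi)=\sum_s\mu(s)\iota_s(\pi),
\]
where $A$ ranges over sets of outcomes. Call $\pi$ \emph{undecided} if two independent draws from it are far with probability at least $1/8$.

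\begin{proposition}\label{prop:bit}
Under the assumptions of Theorem~\ref{thm:converse}, every undecided $\pi$ satisfies $\iota(\pi)\ge c/n^\star$, where $c>0$ is universal.
\end{proposition}

The proof is in Appendix~\ref{app:bit}. If no bit is informative, then for typical $i,j$ the measure $P_iP_j/\bar P$ nearly satisfies the Bellman equations of both hypotheses. We correct it into two nearby models, one realizing $i$ exactly and the other realizing $j$ exactly.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix a prior on $\MM$, and take $m=1$ and $R=\lceil8n^\star\log N/c\rceil$. While the posterior $\pi$ is undecided, use the target $\one\{y\in A_s\}$, where $A_s$ attains $\iota_s(\pi)$. Since $\mathrm{KL}\ge\Hel^2$, the observation has conditional mutual information at least $\iota(\pi)\ge c/n^\star$ with the model. The total information is at most $\log N$. Hence the posterior stays undecided through all $R$ rounds with probability at most $1/8$.

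As soon as the posterior is not undecided, some index $j$ is far from a posterior draw with probability less than $1/8$. Output $V_j$. If this never happens, output $V_1$. The probability of an error above $2\epsilon$, averaged over the prior, is at most $1/4$.

There are finitely many deterministic $R$-round learners with indicator targets and outputs in $\{V_1,\dots,V_N\}$. By the minimax theorem, one mixture of them fails with probability at most $1/4$ under every $M_i$.
\end{proof}

\subsection{Structures that no small representation can encode}\label{sec:examples}

Let $\mu=U$ be uniform on $\{\pm1\}^d$, and let $\chi_1,\dots,\chi_N$ be distinct nonconstant parity functions, with $N$ even. In model $i$, the next state has law $(1+\chi_i/2)U$ from every state. Let $\sigma_i=(-1)^i$, $\gamma=1/2$ and $\epsilon=1/4$. We consider two versions.
\begin{enumerate}
\item \emph{Decoupled dynamics.} Take $N=d$, $\chi_i(s)=s_i$ and the additive reward $r(s)=\sum_i\sigma_is_i$. The components evolve independently, and $V_i=r+\sigma_i/2$. Error is measured in $L^2(\mu)$.
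\item \emph{Parity dynamics.} Take $N=2^d-2$. Rewards vanish except at one additional, unsampled state $s_0$, where the reward is $\sigma_i$. Error is measured at $s_0$.
\end{enumerate}

\begin{corollary}\label{cor:examples}
In both examples, a model-based estimator is $\epsilon$-accurate with $O(\log N)$ transitions. For every representation of width $k$, every estimator that is $\epsilon$-accurate on $\Real$ needs
\[
n=\Omega\Big(\frac{N}{(k+1)^2\log^2N}\Big).
\]
\end{corollary}

\begin{proof}
By Hoeffding's inequality, the parity with the largest empirical mean over next states identifies the model from $O(\log N)$ transitions. For the lower bound, (B1) holds with $B=3$, and the uniform $\pi$ is undecided. By Bessel's inequality, $\mathrm{Var}_i\,P_i(A)\le U(A)/(4N)$ for every set $A$ of next states. Since $\bar P(A)\ge U(A)/2$, we get $\iota(\pi)\le1/(2N)$. Now apply Proposition~\ref{prop:bit}.
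\end{proof}

Thus a gap of order $d$, up to logarithms, persists on decoupled dynamics for any bounded number of tasks. On parity dynamics the gap is exponential for any polynomial number of tasks.

\paragraph{A condition like (B2) is needed.}
Modify the second example as follows. States are points of the plane over a field of even order $\ell$, and the next state is uniform on one of the $\ell^2$ nonvertical lines. Here (B2) holds with $B=\ell$. Give each hypothesis two tasks with discount zero: the indicator of its line, and the indicator of half of that line. Under any realizing model, three transitions reveal two distinct points of the line with probability at least $3/4$.

On the other hand, pairwise independence gives $\mathrm{Var}_i(P_iq)\le Uq(1-Uq)/\ell$ at each state, for every target $q$. Apply Lemma~\ref{lem:overlap} to $M_i$ and the model whose next state is uniform on the plane. The laws of the histories are within $\sqrt{2n/\ell}$ in total variation, on average over $i$. One-bit learners therefore need $\Omega(B)$ transitions.

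\section{Policy evaluation under coverage}\label{sec:cover}

The exponential gap above requires extrapolating to a state that the data do not cover. We show that with bounded rewards and coverage, no such gap remains.

In this section rewards lie in $[-1,1]$, $H=1/(1-\gamma)$, and error is measured in $L^2(\rho)$ for an initial distribution $\rho$. We say that $\mu$ \emph{$C$-covers} a model if, started from $\rho$, the law of its state at every time is at most $C\mu$. This is the usual concentrability condition. Let $T_if(s)=\E_{M_i}[r+\gamma f(s')\mid s]$.

\subsection{Logarithmically many value functions suffice}

\begin{theorem}\label{thm:cover}
Suppose $\mu$ $C$-covers every model in $\MM$. Let $0<\epsilon\le1$ and $R=\lceil H\log(4H/\epsilon)\rceil$. There is a representation of width $\lceil64R\log N\rceil$ for which the generic estimator is $\epsilon$-accurate on $\Real$ with
\[
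O\Big(\frac{C\,H^4R\,\log^2(NR)}{\epsilon^2}\Big)
\]
transitions.
\end{theorem}

\begin{proof}
We run fitted value iteration as a one-bit learner, with the error analysis of \citet{munos}. Start from $f_0=0$. In round $t$, use the target
\[
q_t=\frac12+\frac{r+\gamma f_{t-1}(s')}{2H}.
\]
Select an index $i_t$ by the tournament of Lemma~\ref{lem:generic}, with the observed bit as a common target and $P_iq_t$ as the predictions. Set $f_t=T_{i_t}f_{t-1}$. By induction $|f_t|\le H$, so $q_t\in[0,1]$.

Let $M_j$ be the true model and $e_t=f_t-T_jf_{t-1}$. By Lemma~\ref{lem:generic} with $\delta=1/(4R)$, with probability at least $3/4$ we have $\|e_t\|_{L^2(\mu)}\le8H\sqrt{\log(4NR)/m}$ for all $t$. Let $\mathsf P$ be the state transition matrix of $M_j$. Then
\[
f_R-V_j=\sum_{t=0}^{R-1}\gamma^t\mathsf P^te_{R-t}-\gamma^R\mathsf P^RV_j.
\]
Jensen's inequality and coverage give $\|\mathsf P^te\|_{L^2(\rho)}\le\sqrt C\|e\|_{L^2(\mu)}$. Therefore
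\[
\|f_R-V_j\|_{L^2(\rho)}\le8H^2\sqrt{C\log(4NR)/m}+H\gamma^R.
\]
This is at most $\epsilon/2$ for $m=\lceil1024\,CH^4\log(4NR)/\epsilon^2\rceil$. Apply Theorem~\ref{thm:compile}.
\end{proof}

Each resulting task asserts that the true backup of one function $f$ equals $T_if$. Equivalently, $f$ is the value function, at the original discount $\gamma$, of the reward $r+(f-T_if)(s)$. \citet{cheikhi} derive their loss of information from the fact that any function is a value function for a suitable reward. Here the same fact repairs the loss.

The representation can also be chosen without knowing $\mu$. Let $w(s)$ be the supremum, over models in $\MM$ and times, of the probability of being at $s$. Let $C_0=\sum_sw(s)$, and design the tasks for $\mu_0=w/C_0$, which $C_0$-covers $\MM$. Any $\mu$ that $C$-covers $\MM$ satisfies $\mu\ge(C_0/C)\mu_0$. Separations are linear in $\mu$, so the bound of Theorem~\ref{thm:cover} holds for all such $\mu$.

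\subsection{Fixed tasks do not suffice}

With $N$ fixed tasks one recovers the guarantee based on completeness \citep{chen}. Let task $j$ have reward $\frac12+(r+\gamma V_j(s'))/(2H)$ and discount zero. Under the assumptions of Theorem~\ref{thm:cover},
\[
\|V_i-V_j\|_{L^2(\rho)}\le H\sqrt C\,\|T_iV_j-V_j\|_{L^2(\mu)}\le2H^2\sqrt{CD_{ijj}}.
\]
By Lemma~\ref{lem:generic}, $O(CH^4\log N/\epsilon^2)$ transitions then suffice. In particular, a model-based method attains this bound. The next result shows that the number of fixed tasks cannot be reduced by much.

\begin{theorem}\label{thm:fixed}
For every $\gamma\in(0,1)$, $k\ge0$ and even $N$, there are a class of $N$ models, an initial state, and a distribution $\mu$ that $6$-covers every model in the class, with the following property. For any $k$ fixed tasks, an estimator that is $\gamma^2/4$-accurate on the $12$-covered models of $\Real$ needs
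\[
n=\Omega\Big(\Big(\frac{N}{(k+1)\log N}\Big)^{1/4}\Big).
\]
\end{theorem}

The tasks may be chosen with full knowledge of the class and of $\mu$. The bound applies, for example, to random auxiliary rewards, to successor features of any fixed feature map, and to multiple discount factors. A general guarantee polynomial in $\log N$ thus requires $N/\mathrm{polylog}(N)$ fixed tasks, against $O(\log N)$ tasks that vary with the hypothesis. The proof is in Appendix~\ref{app:fixed}.

\section{Conclusion}

Loss of information and the reduction of observations to scalars have been offered as competing explanations for the inefficiency of value-based methods. Once the modeler may choose auxiliary tasks, and under a bounded density condition, they describe the same limitation. Whatever a tailored one-bit learner can exploit can be written into a representation for a generic estimator. What it cannot exploit is out of reach of every small representation.

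Our results concern finite model classes and independent transitions, and the constructions are not computationally efficient. The equivalence also loses a factor $\log N$ in each direction. For a discretized parametric class this factor is at least of the order of the number of parameters, so we do not determine exact rates for the linear systems studied by \citet{cheikhi}. We do not know whether the factor in Theorem~\ref{thm:compile} is necessary.

\appendix

\section{Proof of Proposition~\ref{prop:bit}}\label{app:bit}

\subsection{Notations and preliminaries}

Let $h_{ij}(s)$ be the minimum of $\Hel^2(Q,Q')$ over $Q\in F_i(s)$ and $Q'\in F_j(s)$. By \eqref{eq:fiber}, choosing minimizers at every state gives two models that realize $i$ and $j$. If $i,j$ are far, accuracy forces the laws of their datasets to be at least $1/2$ apart in total variation. Hence $n\sum_s\mu(s)h_{ij}(s)\ge1/4$. For independent draws $i,j$ from an undecided $\pi$, it follows that
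\begin{equation}\label{eq:hlower}
\sum_s\mu(s)\,\E_{i,j}h_{ij}(s)\ge\frac1{32n}.
\end{equation}

Fix $s$ in the support of $\mu$ and drop it from the notation, except in $\iota_s=\iota_s(\pi)$. Discard indices with $\pi_i=0$ and outcomes with $\bar P(y)=0$. Write $P[f]$ for the integral of $f$. Define
\[
p_i=P_i/\bar P,\qquad G_{ij}=p_jP_i=p_iP_j,\qquad g_{ij}=\min_{Q\in F_i}\Hel^2(Q,G_{ij}).
\]
Since $G_{ij}=G_{ji}$, the triangle inequality gives $h_{ij}\le2g_{ij}+2g_{ji}$. Also $h_{ij}\le2$, so
\begin{equation}\label{eq:hg}
\E_{i,j}h_{ij}\le4\,\E_{i,j}\min(g_{ij},1).
\end{equation}
We will use the seminorm $\|f\|_*=\big(\E_j(P_j[f]-\bar P[f])^2\big)^{1/2}$. Writing $f$ as an integral of indicators of its level sets shows that
\begin{equation}\label{eq:layer}
\|f\|_*\le\int_0^\infty\big(\|\one\{f>t\}\|_*+\|\one\{f<-t\}\|_*\big)\,dt.
\end{equation}

\subsection{Correcting the product measure}

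Fix $i$ and $\kappa\ge1$. Let $L$ be the span of the constant function and the targets of hypothesis $i$, restricted to the support of $P_i$. Its dimension is at most $K$. Lemma~\ref{lem:basis} provides a basis of $L$, written as a vector $\psi$, such that
\[
P_i[\alpha\,\psi\psi^\top]=I,\qquad\alpha=\min(1,\kappa/|\psi|).
\]
Taking traces shows that $P_i(|\psi|>\kappa)\le K/\kappa^2$.

Let $\Gamma\subset\{|\psi|\le\kappa\}$ be a set that does not depend on $j$, and let $f_l=p_i\psi_l\one_\Gamma$. Define
\[
v=P_i[(p_j-1)\psi\one_\Gamma],\qquad\varphi=\alpha\,\psi^\top v,\qquad Q=(p_j\one_\Gamma+\one_{\Gamma^c}-\varphi)P_i.
\]
Since $P_i[\varphi\psi]=v$, we have $Q[\psi]=P_i[\psi]$. The signed measure $Q$ therefore has mass one and gives every target its correct mean. It belongs to $F_i$ if it is nonnegative. Moreover $v_l=P_j[f_l]-\bar P[f_l]$, and
\begin{equation}\label{eq:v}
|\varphi|\le\kappa|v|,\qquad P_i[\varphi^2]\le|v|^2,\qquad\E_j|v|^2=\sum_l\|f_l\|_*^2.
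\end{equation}

\subsection{The case (B1)}

Take $\Gamma=\{|\psi|\le\kappa\}$, and note that $1/B\le p_j\le B$. Suppose $\kappa|v|\le1/B$. Then $Q\ge0$. On $\Gamma$ we have $(\sqrt{p_j-\varphi}-\sqrt{p_j})^2\le B\varphi^2$, and off $\Gamma$ we have $(\sqrt{1-\varphi}-\sqrt{p_j})^2\le2B$. Thus
\begin{equation}\label{eq:gsmall}
g_{ij}\le B|v|^2+2BK/\kappa^2\le3BK/\kappa^2\qquad\text{whenever }\kappa|v|\le1/B.
\end{equation}

For every set $A$, the bound $(\sqrt{P_j(A)}+\sqrt{\bar P(A)})^2\le4B\bar P(A)$ gives $\|\one_A\|_*^2\le4B\iota_s\bar P(A)$. Also $|f_l|\le B\kappa$, and $\bar P[f_l^2]=P_i[p_i\psi_l^2\one_\Gamma]\le B$ because $\alpha=1$ on $\Gamma$. By \eqref{eq:layer},
\[
\|f_l\|_*\le\sqrt{8B\iota_s}\int_0^{B\kappa}\sqrt{\bar P(|f_l|>t)}\,dt\le\sqrt{8B\iota_s}\Big(1+\sqrt{\tfrac B2\log(B\kappa)}\Big).
\]
The last step applies Cauchy--Schwarz on $[1,B\kappa]$, using $\int_0^\infty t\,\bar P(|f_l|>t)\,dt\le B/2$. Therefore $\E_j|v|^2\le16KB^2\iota_s\log(eB\kappa)$.

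For $0<x\le1$, choose $\kappa^2=3BK/x$. Markov's inequality and \eqref{eq:gsmall} give
\[
\Pr_j(g_{ij}>x)\le B^2\kappa^2\,\E_j|v|^2=O\Big(\frac{B^5K^2\log(BK/x)}{x}\Big)\,\iota_s.
\]
Integrating over $x\in[1/(256n),1]$ yields
\[
\E_{i,j}\min(g_{ij},1)\le\frac1{256n}+O\big(B^5K^2\log^2(BKn)\big)\,\iota_s.
\]
Average over $s$ and combine with \eqref{eq:hlower} and \eqref{eq:hg}. This gives $\iota(\pi)=\Omega(1/n^\star)$.

\subsection{The case (B2)}

Take $\Gamma=\{|\psi|\le\kappa,\ p_i\le\kappa^2\}$. If $p_i(y)>\kappa^2$, then $\bar P(y)<\max_jP_j(y)/\kappa^2$. The outcomes satisfying this last inequality have total $\bar P$-mass at most $B/\kappa^2$. Hence $\E_iP_i(\Gamma^c)\le(K+B)/\kappa^2$.

Let $\theta=\kappa|v|$. By \eqref{eq:v}, the measure $Q+\theta P_i$ is nonnegative, so $Q'=(Q+\theta P_i)/(1+\theta)$ belongs to $F_i$. Normalization moves it by $\theta$ in $\ell_1$, and $|\theta-\varphi|\le2\theta$. Thus
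\[
g_{ij}\le\|Q'-G_{ij}\|_1\le3\theta+P_i[(1+p_j)\one_{\Gamma^c}].
\]
We always have $\|\one_A\|_*\le2\sqrt{\iota_s}$, and here $|f_l|\le\kappa^3$. So \eqref{eq:layer} gives $\|f_l\|_*\le4\kappa^3\sqrt{\iota_s}$. Since $\E_jp_j=1$,
\[
\E_{i,j}g_{ij}\le12\kappa^4\sqrt{K\iota_s}+2(K+B)/\kappa^2.
\]
Choose $\kappa^2=512\,n(K+B)$ and average over $s$ using Jensen's inequality. With \eqref{eq:hlower} and \eqref{eq:hg}, we obtain $48\kappa^4\sqrt{K\iota(\pi)}\ge1/(64n)$. Therefore $\iota(\pi)=\Omega\big(n^{-6}(K+B)^{-5}\big)$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

As in \citet{foster}, we hide the reachable states among unreachable ones whose transitions cancel the signal. The new difficulty is that the resulting models must satisfy the Bellman equations of $k$ arbitrary tasks exactly.

\subsection{The model class}

Let $d=N/2$, $K=k+2$ and $\zeta=(8K\log(d+1)/d)^{1/4}$. We show that $n\ge1/(3\zeta)$. We may assume $\zeta\le1/3$. Otherwise, use the construction with $1/3$ in place of $\zeta$, and the claim follows from $n\ge1$.

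The states are an initial state $s_0$, a set $X$ of size $d^2$, the set $\Omega=(\{\pm1\}\times\{0,1\})^d$, and an absorbing state $\bot$. A point $\omega\in\Omega$ has coordinates $(w_u,z_u)_{u\le d}$. Let $U$ be the law under which they are all independent, with $w_u$ uniform and $z_u\sim\mathrm{Ber}(\zeta)$. Let
\[
\mu=\tfrac14\big(\delta_{s_0}+\mathrm{Unif}(X)+U+\delta_\bot\big).
\]

Models are indexed by $u\le d$ and $b\in\{\pm1\}$. In model $(u,b)$, the process moves from $s_0$ to a uniform state of $X$, then to a state $\omega$ with law $P_{u,b}=(1+bw_u/2)U$, and then to $\bot$. The only nonzero reward is received on leaving $\omega$, and it equals
\[
r_{u,b}(\omega)=\begin{cases}w_u&\text{if }z_u=0,\\ b&\text{if }z_u=1.\end{cases}
\]
Each model is $6$-covered, and its value at $s_0$ is $b\gamma^2(1+\zeta)/2$. Models with opposite $b$ are therefore far. Now fix any $k$ tasks.

\subsection{Transitions that cancel the signal}

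The tasks are fixed and transitions from $\Omega$ are deterministic. At $x\in X$, the target of task $l$ at the outcome $(0,\omega)$ thus has the form $g_{x,l}(\omega,r_{u,b}(\omega))$, for a function $g_{x,l}$ that does not depend on $(u,b)$. The main target is $\gamma r_{u,b}(\omega)$. Let $L_{x,b}$ be the span of the constant function and the functions $g_{x,l}(\cdot,b)$. Define
\[
\xi_{u,b}=\one\{z_u=1\}-\frac{2\zeta}{1-\zeta}\one\{z_u=0,\ w_u=b\}.
\]
For each $b$, these variables are independent under $U$, have mean zero and lie in $[-1,1]$. Each vanishes outside $\{r_{u,b}=b\}$.

Apply Lemma~\ref{lem:thin} for each $(x,b)$ to obtain functions $\tilde\xi_{x,u,b}$ orthogonal to $L_{x,b}$. By averaging, there is an index $u$, fixed from now on, such that
\begin{equation}\label{eq:thin}
\sum_{b=\pm1}\frac1{|X|}\sum_{x\in X}U\big[|\xi_{u,b}-\tilde\xi_{x,u,b}|\big]\le2\zeta^2.
\end{equation}
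Set
\[
Q_{x,b}=P_{u,b}+\frac{3(1-\zeta)}{4\zeta}\,\tilde\xi_{x,u,b}\,U.
\]
The added density is negative only where $P_{u,b}$ has density $3/2$, and there it is at least $-3/2$. It is orthogonal to $L_{x,b}$ and supported on $\{r_{u,b}=b\}$. So $Q_{x,b}$ is a probability law, and with reward zero it belongs to $F_{u,b}(x)$.

Consider the mixture $\frac13P_{u,b}+\frac23Q_{x,b}$. If $\tilde\xi$ were replaced by $\xi$, its density would be $1/2$ on $\{z_u=0\}$ and $1+bw_u/2+(1-\zeta)/(2\zeta)$ on $\{z_u=1\}$. The laws for $b=\pm1$ would then be at total variation distance $\zeta/2$. By \eqref{eq:thin}, the replacement changes the average distance by at most $2\zeta^2/(4\zeta)$. Hence
\begin{equation}\label{eq:mix}
\frac1{|X|}\sum_{x\in X}\TV\Big(\tfrac13P_{u,1}+\tfrac23Q_{x,1},\ \tfrac13P_{u,-1}+\tfrac23Q_{x,-1}\Big)\le\zeta.
\end{equation}

\subsection{Hiding the reachable states}

Fix $b$ and split $X$ into $d$ blocks of size $d$. For each block, consider the polytope of weights $\alpha_x\in[0,3]$ that satisfy
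\[
\sum_{x\in\text{block}}(\alpha_x-1)g(x)=0
\]
for $g=1$ and for each target $g$ of hypothesis $(u,b)$ at $s_0$. The polytope contains the all-ones vector, so there is a random vertex with mean equal to that vector. Draw one independently for each block.

Call $x$ \emph{live} if $\alpha_x>0$. A vertex has at most $K$ coordinates strictly between $0$ and $3$, so each block has at most $d/3+K$ live states. Each state is live with probability at least $\E\alpha_x/3=1/3$. The excess of this probability over $1/3$ therefore averages to at most $K/d$.

Define a random model $\tilde M_b$ as follows. From $s_0$ it moves to $x$ with probability $\alpha_x/d^2$. From a live $x$ it uses $P_{u,b}$, and from any other $x$ it uses $Q_{x,b}$. In all other respects it agrees with model $(u,b)$. By \eqref{eq:fiber}, it always realizes hypothesis $(u,b)$. It is $12$-covered, because $\alpha_x\le3$ and only live states are reached.

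Let $\bar M_b$ be the model whose kernel is the expectation of the kernel of $\tilde M_b$. The models $\bar M_1$ and $\bar M_{-1}$ agree at $s_0$ and $\bot$. On $\Omega$ they differ only where $z_u=1$. On $X$ their average total variation distance is at most $\zeta+2K/d$, by \eqref{eq:mix}. Since $K/d\le\zeta$, the laws of one transition are within $\frac14(2\zeta+2K/d)\le\zeta$.

A transition from $s_0$ or from $X$ involves exactly one block. This block is uniform and independent of the weights, since every block has total weight $d$. Condition on the layer and block of each of the $n$ transitions. If no block occurs twice, the data from the random model $\tilde M_b$ have the same conditional law as data from $\bar M_b$, by independence across blocks. A block occurs twice with probability at most $n^2/(2d)$.

The datasets generated by $\tilde M_1$ and $\tilde M_{-1}$ are thus within $n\zeta+n^2/d\le n\zeta+(n\zeta)^2$ in total variation. Accuracy requires this distance to be at least $1/2$, which forces $n\zeta\ge1/3$. \qed

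\section{Technical lemmas on finite-dimensional function spaces}

The first lemma is an instance of the equations for robust scatter matrices \citep{maronna}. It plays the role of the change of basis in \citet{forster}.

\begin{lemma}\label{lem:basis}
Let $P$ be a probability law with full support on a finite set, $L$ a nonzero linear space of functions on that set, and $\kappa>0$. There is a basis $\psi$ of $L$ such that $P[\min(1,\kappa/|\psi|)\,\psi\psi^\top]=I$.
\end{lemma}

\begin{proof}
Let $\phi$ be any basis. Let $\Phi(t)=t^2/2$ for $t\le\kappa$ and $\Phi(t)=\kappa t-\kappa^2/2$ for $t>\kappa$. Minimize $P[\Phi(|A\phi|)]-\log|\det A|$ over invertible matrices $A$. Since $A\mapsto P[|A\phi|]$ is a norm, the objective tends to infinity as $\|A\|\to\infty$. It also does so as $A$ approaches a singular matrix. A minimizer $A$ therefore exists. Put $\psi=A\phi$. Differentiating along $(I+tE)A$ at $t=0$ gives $P[\min(1,\kappa/|\psi|)\,\psi^\top E\psi]=\mathrm{Tr}\,E$ for every matrix $E$.
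\end{proof}

\begin{lemma}\label{lem:thin}
Let $\xi_1,\dots,\xi_d$ be independent, mean-zero, $[-1,1]$-valued variables on a finite probability space $(\Omega,U)$. Let $L$ be a space of functions of dimension at most $K$. There are functions $a_u:\Omega\to[0,1]$ such that each $\tilde\xi_u=a_u\xi_u$ is orthogonal to $L$ in $L^2(U)$, and
\[
\frac1d\sum_{u=1}^dU\big[|\xi_u-\tilde\xi_u|\big]\le\sqrt{\frac{8K\log(d+1)}{d}}.
\]
\end{lemma}

\begin{proof}
Choose $a_u$ to maximize $U[a_u|\xi_u|]$ under the stated constraints, which $a_u=0$ satisfies. By linear programming duality, the maximum equals $U[(|\xi_u|-\xi_ug_u)_+]$ for some $g_u\in L$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Then
\[
U\big[|\xi_u-\tilde\xi_u|\big]=U\big[\min(|\xi_u|,\xi_ug_u)\big]\le U\big[\xi_u\,\mathrm{clip}(g_u)\big]=\int_{-1}^1U\big[\xi_u\one\{g_u>t\}\big]\,dt,
\]
where the last equality uses $U[\xi_u]=0$.

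As $\omega$ varies, the vector $(g_u(\omega))_{u\le d}$ stays in a subspace of dimension at most $K$. For fixed $t$, the vector $(\one\{g_u(\omega)>t\})_{u\le d}$ therefore lies in a set $\Pi_t\subset\{0,1\}^d$ of size at most $\sum_{i\le K}\binom di\le(d+1)^K$, by the standard bound for $d$ halfspaces in dimension $K$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\sum_uU\big[\xi_u\one\{g_u>t\}\big]\le U\Big[\max_{p\in\Pi_t}\sum_up_u\xi_u\Big]\le\sqrt{2dK\log(d+1)}.
\]
Integrate over $t$ and divide by $d$.
\end{proof}

\end{document}
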